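\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Tr}{\mathfrak{P}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{remark}[thm]{REMARK}
\newtheorem{lem}[thm]{LEMMA}
\newtheorem{defn}[thm]{DEFINITION}
\newtheorem{prop}[thm]{PROPOSITION}
\numberwithin{equation}{section}


\begin{document}
\title[Exponential mixing of the wave maps equation]{Exponential mixing of the locally damped, randomly forced wave maps equation from $\Sph^1$ to $\Sph^k$, $k\geq 2$}
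\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study wave maps from $\Sph^1$ to $\Sph^k$, $k\geq2$, damped on an arbitrarily small open set and driven by a force which is white in time, $H^2$ in space, and non-degenerate on that set. Without the force there is no bounded absorbing set, since harmonic maps are steady states of arbitrarily large energy. We prove that with the force, however weak, there is a unique stationary measure in the energy space. The law of every solution converges to it exponentially, after a delay at most polylogarithmic in the initial energy. A sufficiently large finite number of modes of the noise is enough. Under a quantitative non-degeneracy condition on the noise, the same uniqueness and convergence hold in each homotopy class for closed orientable targets of positive Ricci curvature. The convergence estimate fails for some other metrics on $\Sph^2$.
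\end{abstract}
\maketitle

\section{Introduction}

A control theory for wave maps on the circle has recently been developed by Krieger and Xiang \cite{KX} and by Coron, Krieger and Xiang \cite{CKX,CKX2}. For the target $\Sph^k$, a localized damping drives the energy to zero below the level $2\pi$. Above this level the flow can stop at any of the harmonic maps, whose energies are $2\pi N^2$, $N\in\mathbb N$. It is shown in \cite{CKX} that for $k\geq 2$ a small, well chosen control takes the solution past each of them, but that no Lipschitz feedback law stabilizes uniformly all states of energy at most $2\pi$. Here the control is replaced by a random force. By a {\it stationary measure} we mean a law on the states which is preserved by the random evolution, and by {\it exponential mixing} we mean that the law of every solution approaches it at an exponential rate. Under the non-degeneracy conditions on the noise given below, we find the following.
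\begin{itemize}
\item For $\Sph^k$, $k\geq2$, the noise makes the damping effective at all large energies, with overwhelming probability.
\item For these targets the equation is exponentially mixing, even when only finitely many localized modes are forced, provided that there are enough of them.
\item For orientable targets of positive Ricci curvature, the homotopy class is the only information on the initial state that survives in the limiting law.
\end{itemize}

Let $\M\subset\R^m$ be a smooth closed connected orientable submanifold of dimension $k$. We write $P_y$ for the orthogonal projection onto $T_y\M$ and $\II$ for the second fundamental form. Let $\Sph^1=\R/2\pi\Z$, and let $\|\cdot\|$ be the norm of $\mathcal H:=H^1\times L^2(\Sph^1;\R^m)$. The phase space is
\[
\X:=\{u=(\phi,\psi)\in\mathcal H:\ \phi(x)\in\M,\ \psi(x)\in T_{\phi(x)}\M\}.
\]
The energy of a state, and the associated frequency, are
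\[
E(u):=\int_{\Sph^1}\big(|\phi_x|^2+|\psi|^2\big)dx,\qquad N(u):=\big(E(u)/2\pi\big)^{1/2}.
\]
A {\it homotopy class} is the set of states whose first component lies in a given free homotopy class of loops. It is open and closed in $\X$. Throughout the paper we fix
\[
a\in C^\infty(\Sph^1),\qquad a\geq0,\qquad \omega:=\{a>0\}\neq\emptyset,
\]
and consider the equation
\begin{equation}\label{eq:main}
\phi_{tt}-\phi_{xx}+a(x)\phi_t=\II_\phi(\phi_t,\phi_t)-\II_\phi(\phi_x,\phi_x)+P_\phi\,\partial_tW,\qquad W=\sum_{j\geq1}\sigma_j(x)\beta_j(t).
\end{equation}
The $\beta_j$ are independent standard Brownian motions and $\sigma_j:\Sph^1\to\R^m$. For the unit sphere $\Sph^k\subset\R^{k+1}$ the nonlinearity is $(|\phi_x|^2-|\phi_t|^2)\phi$. We use two conditions on the noise.
\begin{itemize}
\item[($\mathcal N1$)] $\sum_j\|\sigma_j\|_{H^2}^2<\infty$, and the closed span of the $\sigma_j$ in $L^2$ contains $L^2(\omega;\R^m)$.
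\item[($\mathcal N2$)] There are an open arc $\omega_0\subset\omega$, an integer $r$ and a constant $C$ such that every $g\in C_c^\infty(\omega_0;\R^m)$ can be written as $\sum_jc_j\sigma_j$ with $\|(c_j)\|_{\ell^2}\leq C\|g\|_{C^r}$.
\end{itemize}
Neither condition restricts the amplitude. For instance, both hold if $\omega$ is an arc and $(\sigma_j)$ is any nonzero multiple of an orthonormal basis of $H^3_0(\omega;\R^m)$.

Equation \eqref{eq:main} defines a Markov process $u(t)=\phi[t]:=(\phi,\phi_t)(t)$ on $\X$; see Section \ref{sec:pre}. Its transition function is denoted by $\Tr_t(u,\cdot)$. Probability measures are compared in the dual-Lipschitz norm $\|\cdot\|_L^*$, that is, by testing them against functions $F$ with $\sup|F|+\operatorname{Lip}F\leq1$.

The deterministic results that we need are the following.

\begin{prop}\label{prop:known} {\rm(\cite{CKX} for $\Sph^k$, $k\geq 2$; \cite[Theorems 1.1 and 1.2]{CKX2} in general.)}

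(i) For all $M,\eps>0$ there is $T_c>0$ with the following property. Every solution of \eqref{eq:main} with $W=0$ and $N(\phi[0])\leq M$ satisfies $\|\phi[t]-(\gamma,0)\|<\eps$ for some $t\in[0,T_c]$ and some harmonic map $\gamma:\Sph^1\to\M$, possibly constant.

(ii) If $u,v\in\X$ are homotopic, there are $T>0$ and $f\in L^2((0,T)\times\omega;\R^m)$ such that the solution of \eqref{eq:main} with $f$ in place of $\partial_tW$ and $\phi[0]=u$ satisfies $\phi[T]=v$.
\end{prop}

In the references (ii) is stated without damping; one adds $a\phi_t$ to the control. In \cite[Section 1.1]{CKX2} the authors ask whether these results lead to statistical properties of random geometric equations. Three questions have to be answered.

{\bf (Q1)} Does the energy return to a bounded region? The noise injects energy, and the deterministic equation offers no dissipation estimate to balance this, since it has steady states of arbitrarily large energy.

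{\bf (Q2)} Is there a stationary measure? If so, is it unique, and how fast is it approached?

{\bf (Q3)} How do the answers depend on the geometry of the target?
\\

Our first result answers (Q1). Let
\[
\D(t):=\int_0^t\int_{\Sph^1}a|\phi_t|^2\,dx\,ds .
\]

\begin{thm}[Dissipation at high energy]\label{THM-diss}
Assume $(\mathcal N1)$. Assume also either that $\M=\Sph^k$ with $k\geq2$, or that $\M$ has positive Ricci curvature and $(\mathcal N2)$ holds. There are $c,N_0>0$ such that for every initial state $u\in\X$ with $N:=N(u)\geq N_0$,
\[
\PP\big(\D(6\pi)\leq N^2(\log N)^{-16}\big)\leq e^{-cN}.
\]
\end{thm}

The main result answers (Q2) for spheres.

\begin{thm}[Exponential mixing for $\Sph^k$-target]\label{THM-sphere}
Let $\M=\Sph^k$, $k\geq2$, and assume $(\mathcal N1)$. Then \eqref{eq:main} has exactly one stationary probability measure $\mu$ on $\X$. There are $C,c>0$ such that
\begin{equation}\label{eq:mix}
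\|\Tr_t(u,\cdot)-\mu\|_L^*\leq C\exp\big(\log^{18}(e+E(u))-ct\big),\qquad\forall t\geq0,
\end{equation}
for every $u\in\X$. Moreover, there is $J_0$, depending on $k$, $a$ and $(\sigma_j)$, such that for each $J\geq J_0$ the same conclusions hold with $W$ replaced by $\sum_{j\leq J}\sigma_j\beta_j$.
\end{thm}

The last two results concern (Q3).

\begin{thm}[Targets of positive Ricci curvature]\label{THM-ricci}
Let $\M$ be closed, connected and orientable, with positive Ricci curvature. Assume $(\mathcal N1)$ and $(\mathcal N2)$. Then each homotopy class carries exactly one stationary probability measure $\mu$, and \eqref{eq:mix} holds for all $u$ in that class.
\end{thm}

\begin{prop}\label{prop:neck}
There is a target diffeomorphic to $\Sph^2$ for which, whatever the damping and the noise satisfying $(\mathcal N1)$, no probability measure $\mu$ satisfies \eqref{eq:mix} for all $u\in\X$.
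\end{prop}

\begin{remark}
The constants depend on the target, the damping and the noise, including its amplitude. Those in \eqref{eq:mix}, as well as $J_0$, come from compactness arguments and are not explicit. The powers of the logarithm have not been optimized.
\end{remark}

Stochastic wave maps in one space dimension were constructed by Brze\'zniak and Ondrej\'at \cite{BO}. Their ergodic theory was taken up in \cite{BBNOP}, for solutions with values in $\Sph^2$ that do not depend on $x$. Invariant measures of Gibbs type for the undamped and unforced equation, which live below the energy space, are studied in \cite{BJ,Bri}. As far as we know, even the existence of a stationary measure for \eqref{eq:main} is new.

Much more is known for equations with values in a linear space. Mixing for white-forced wave equations is proved by Martirosyan \cite{Mar} and, for degenerate noise, by Liu and Lu \cite{LL}. The work closest to ours is that of Liu, Wei, Xiang, Zhang and Zhao \cite{LWXZZ} on the cubic wave equation with localized damping and bounded localized noise. See also \cite{CXZ} for Schr\"odinger equations, and \cite{LXZ} for the Allen--Cahn equation, which has several steady states, with localized white noise. For all these equations the unforced dynamics has a bounded absorbing set.

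The main new point here is that recurrence is produced by the noise. The energy-lowering control of \cite{CKX} rests on the fact that the linearization at an equator contains the unstable equation $v_{tt}-v_{xx}-v=0$. We use this instability on boxes of size $1/N$, up to logarithms. A solution that dissipates little is almost a static geodesic on most such boxes. To stay so on one box, it needs one Gaussian coordinate of the noise to fall in a very short interval. The resulting probability $e^{-cN}$ is of the right order to compensate for a small power of the factor $e^{CN}$ by which nearby solutions can separate.

Several other ingredients are adapted from earlier work. The transport of $|\phi_t\pm\phi_x|$ along null lines is classical; see \cite{KT}. Controls are built by exchanging the roles of $t$ and $x$, as in the sidewise estimates of Zuazua \cite{Zua}. The passage from finite-dimensional stabilization to a coupling is due to Shirikyan \cite{Shi}, and it is combined with the damping of high frequencies in \cite{LWXZZ}. The final step is the weak Harris argument of Hairer, Mattingly and Scheutzow \cite{HMS}.
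\\

Section \ref{sec:pre} collects the well-posedness results and the It\^o estimates. Theorem \ref{THM-diss} is proved in Section \ref{sec:diss}. In Section \ref{sec:stab} we stabilize the equation along an arbitrary trajectory. Theorems \ref{THM-sphere} and \ref{THM-ricci} are proved in Section \ref{sec:mix}, and Proposition \ref{prop:neck} in Section \ref{sec:neck}.

\section{Some preliminary results}\label{sec:pre}

Set $\partial_\pm:=\partial_t\pm\partial_x$ and $Q_T:=[0,T]\times\Sph^1$. Let $Y_\pm$ be the completion of $C(Q_T)$ for the norm
\[
\|X\|_{Y_\pm}:=\Big\|\sup_{0\leq t\leq T}|X(t,y\mp t)|\Big\|_{L^2_y}.
\]
Then $Y_\pm\subset C([0,T];L^2)$ and, with a constant that is bounded for bounded $T$,
\begin{equation}\label{eq:null}
\|X_+\otimes X_-\|_{L^2(Q_T)}\leq C\|X_+\|_{Y_+}\|X_-\|_{Y_-},\quad
\|X\|_{Y_\pm}\leq\|X(0)\|_{L^2}+T^{\frac12}\|\partial_\mp X\|_{L^2(Q_T)}.
\end{equation}
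Let $\mathcal Z_T$ be the Banach space of $\phi\in C(Q_T;\R^m)$ with $\partial_\pm\phi\in Y_\pm$. Let $\W_T$ be the space of $w\in C([0,T];C^1(\Sph^1;\R^m))$ with $w(0)=0$. Under ($\mathcal N1$), $W\in\W_T$ almost surely.

We solve \eqref{eq:main} path by path. For $w\in\W_T$ and $f\in L^2(Q_T)$ consider
\begin{equation}\label{eq:path}
\partial_+\partial_-\phi+a\phi_t=\II_\phi(\partial_+\phi,\partial_-\phi)+P_\phi(w_t+f),\qquad\phi[0]=u,
\end{equation}
where $P_\phi w_t$ stands for $\partial_t(P_\phi w)-(\partial_tP_\phi)w$. In terms of $X_\pm:=\partial_\pm\phi-P_\phi w$, the equation reads
\begin{equation}\label{eq:X}
\partial_\mp X_\pm=\II_\phi(\partial_+\phi,\partial_-\phi)-a\phi_t-(\partial_\mp P_\phi)w\pm P_\phi w_x+P_\phi f.
\end{equation}
Since $X_\pm$ is tangent and $\II$ is normal,
\begin{equation}\label{eq:modX}
\big|\partial_\mp|X_\pm|\big|\leq|a\phi_t|+C|w||\partial_\mp\phi|+|w_x|+|f|.
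\end{equation}

We use the div--curl lemma \cite{Mur} in the following form, where the products are bounded in $L^2$ by \eqref{eq:null}:
\begin{equation}\label{eq:divcurl}
\begin{gathered}
\text{if $X^n_\pm\rightharpoonup X_\pm$ and $\partial_\mp X_\pm^n$ is bounded in $L^2(Q_T)$,}\\
\text{then $X_+^n\otimes X_-^n\rightharpoonup X_+\otimes X_-$ in $L^2(Q_T)$.}
\end{gathered}
\end{equation}
The next lemma is proved in Appendix \ref{app}.

\begin{lem}[Well-posedness]\label{lem:wp}
Let $T>0$.

(i) For $(u,w,f,a)\in\X\times\W_T\times L^2(Q_T)\times C(\Sph^1)$, equation \eqref{eq:path} has a unique $\M$-valued solution $\phi\in\mathcal Z_T$. It is smooth if the data are smooth. For every bounded set of data, the solution map extends smoothly, with bounded first and second derivatives, to an $\eps$-neighborhood of that set in $\mathcal H\times\W_T\times L^2(Q_T)\times C(\Sph^1)$, for some $\eps>0$. The same is true on the trapezoid of determinacy of an interval.

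(ii) If $u_n\in\X$, $u_n\rightharpoonup u$ in $\mathcal H$, $w_n\to w$ in $\W_T$ and $f_n\rightharpoonup f$ in $L^2$, then the corresponding solutions converge uniformly on $Q_T$ to the solution with data $(u,w,f)$.
\end{lem}

We write $S_t(u,w,f):=\phi[t]$, and omit $f$ when it vanishes. The equation is unchanged if a function of $x$ alone is added to $w$. Hence $u(t)=S_t(u,W)$ is a Feller Markov process, which preserves each homotopy class. An integration by parts in time shows that it solves \eqref{eq:main} in the It\^o sense.

Let $\pi_\M$ be the nearest point projection onto $\M$. The map
\[
\mathcal R(\phi,\psi):=(\pi_\M\circ\phi,\ P_{\pi_\M\circ\phi}\psi)
\]
is a smooth retraction of a uniform neighborhood of $\X$ onto $\X$. It satisfies $\|D\mathcal R(u)\|\leq C(1+\|u\|)$, and $D^2\mathcal R$ is bounded on bounded sets. The tangent space $T_u\X$ is the range of $D\mathcal R(u)$. By means of $\mathcal R$, states and tangent vectors can be approximated by smooth ones.

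From now on $T_0:=6\pi$. If $\phi$ solves \eqref{eq:path} on $Q_{T_0}$ with $f=0$, we put
\[
\lambda(u,w):=1+\|w\|_{\W_{T_0}}+\|\partial_+\phi\|_{Y_+}+\|\partial_-\phi\|_{Y_-}.
\]

\begin{lem}[It\^o estimates]\label{lem:ito}
For every $u\in\X$ there is a random variable $\Xi\geq1$, determined by $W|_{[0,T_0]}$, such that $\EE e^{c\Xi^2}\leq C$ and
\begin{gather}
N(u(t))^2+\D(t)/\pi\leq(N(u)+\Xi)^2,\quad\forall t\in[0,T_0],\label{eq:itoE}\\
\big\||\partial_\pm\phi|(t,x)-|\partial_\pm\phi|(0,x\pm t)\big\|_{Y_\pm}\leq C\D(T_0)^{1/2}+\Xi,\label{eq:itoT}\\
\lambda(u,W)\leq C(N(u)+\Xi).\label{eq:itoL}
\end{gather}
The constants depend only on $a$ and on an upper bound for $\sum_j\|\sigma_j\|^2_{H^2}$.
\end{lem}

\begin{proof}
For almost every $y$, by \eqref{eq:X} and the product rule for $P_\phi W$, the process $A_\pm(t):=\partial_\pm\phi(t,y\mp t)$ satisfies
\[
dA_\pm=\big(\II_\phi(\partial_+\phi,\partial_-\phi)-a\phi_t\big)dt+\sum_jP_\phi\sigma_j\,d\beta_j .
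\]
Since $A_\pm\perp\II$, It\^o's formula gives
\[
d(1+|A_\pm|^2)^{1/2}=O(1+a|\phi_t|)\,dt+dm^\pm_y,
\]
where $m_y^\pm$ is a martingale with quadratic variation at most $Ct$. Thus $\sup_{t\leq T_0}|m_y^\pm|$ has a Gaussian moment, uniformly in $y$. By Jensen's inequality so does its $L^2_y$ norm.

It\^o's formula for $|A_\pm|^2$, integrated in $y$, gives
\begin{equation}\label{eq:energy}
d(E+2\D)=\sum_j\|P_\phi\sigma_j\|_{L^2}^2\,dt+2\sum_j\langle\phi_t,\sigma_j\rangle_{L^2}\,d\beta_j.
\end{equation}
So $(1+E+2\D)^{1/2}$ has drift at most $C$, and its martingale part $m$ has quadratic variation at most $Ct$. Let $\Xi$ be a large multiple of
\[
1+\|W\|_{\W_{T_0}}+\sup_t|m|+\sum_\pm\big\|\sup_t|m_y^\pm|\big\|_{L^2_y}.
\]
This gives \eqref{eq:itoE} and \eqref{eq:itoT}, which together imply \eqref{eq:itoL}.
\end{proof}

\section{Dissipation at high energy}\label{sec:diss}

The assumptions of Theorem \ref{THM-diss} are in force in this section. We refer to its two alternatives as the sphere case and the Ricci case.

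\subsection{Proof of Theorem \ref{THM-diss}: reduction to a single box}

Fix a closed arc $\omega_1\subset\omega$ of positive length. In the Ricci case we take $\omega_1\subset\omega_0$. In the sphere case we require that, for some $J_1$, the vectors $\sigma_1(x),\dots,\sigma_{J_1}(x)$ span $\R^{k+1}$ at every $x\in\omega_1$. This is possible by ($\mathcal N1$). Indeed, finite combinations of the $\sigma_j$ which are close enough in $L^2(\omega)$ to the vectors of a fixed basis are independent at some point of $\omega$, hence near that point.

For large $N$, and a constant $C_1$ to be chosen, set
\[
R:=\lceil C_1\log N\rceil,\qquad\delta:=R^{-5},\qquad\mathcal B:=[0,2R]\times[-R^4,R^4].
\]

\begin{defn}
A solution is quiet on the box $(t_0,x_0)+N^{-1}\mathcal B$ if the integral of $|\phi_t|^2+(|\phi_x|-N)^2$ over this box is at most $\delta^2$.
\end{defn}

\begin{prop}\label{prop:box}
There is $C_1$ such that, for all large $N$, all $x_0\in\omega_1$ and all initial states $u\in\X$, the solution of \eqref{eq:main} is quiet on $(0,x_0)+N^{-1}\mathcal B$ with probability at most $1/N$.
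\end{prop}

Here $N$ is a parameter, and nothing is assumed about the energy of $u$. We first deduce the theorem.

\begin{proof}[Proof of Theorem \ref{THM-diss}]
Let $N=N(u)$ and $\eta:=N(\log N)^{-8}$. Since $\PP(\Xi>\eta)\leq Ce^{-c\eta^2}$, it suffices to consider the event $\{\D(T_0)\leq\eta^2,\ \Xi\leq\eta\}$.
\\

\noindent{\bf Step 1. The speed is almost constant.}
Put $\alpha_\pm:=|\partial_\pm\phi|(0,\cdot)$. We have $\big||\partial_+\phi|-|\partial_-\phi|\big|\leq2|\phi_t|$, and $a$ is bounded below on $\omega_1$. Hence \eqref{eq:itoT} gives
\[
\int_{\omega_1}\int_0^{2\pi}|\alpha_+(x+t)-\alpha_-(x-t)|^2\,dt\,dx\leq C\eta^2 .
\]
By Parseval's identity in $t$,
\[
\sum_{n\in\Z}\int_{\omega_1}\big|\hat\alpha_+(n)e^{inx}-\hat\alpha_-(-n)e^{-inx}\big|^2dx\leq C\eta^2 .
\]
As $\sup_{n\neq0}|\int_{\omega_1}e^{2inx}dx|<|\omega_1|$, each term with $n\neq0$ is at least $c(|\hat\alpha_+(n)|^2+|\hat\alpha_-(-n)|^2)$. The term $n=0$ controls the difference of the means. So $\alpha_+$ and $\alpha_-$ are within $C\eta$ in $L^2$ of the same nonnegative constant. Since $\|\alpha_+\|_{L^2}^2+\|\alpha_-\|_{L^2}^2=4\pi N^2$, that constant is $N+O(\eta)$. Using \eqref{eq:itoT} once more, we obtain
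\begin{equation}\label{eq:defect}
\int_0^{2\pi}\int_{\omega_1}\big(|\phi_t|^2+(|\phi_x|-N)^2\big)dx\,dt\leq C\eta^2 .
\end{equation}

\noindent{\bf Step 2. Counting boxes.}
Place in $[0,2\pi]\times\omega_1$ a fixed grid of boxes with $n=\lfloor\pi N/R\rfloor$ rows and $n'$ columns, where $cNR^{-4}\leq n'\leq N$. By \eqref{eq:defect}, the proportion of boxes on which $\phi$ is not quiet is at most
\[
\frac{C\eta^2}{\delta^2nn'}\leq\frac{CR^{15}}{(\log N)^{16}}\leq\frac12
\]
for large $N$. Therefore $\phi$ is quiet on at least $n/2$ boxes of some column. The boxes of a column occupy consecutive time intervals. By the Markov property and Proposition \ref{prop:box}, the probability of this event is at most $N2^nN^{-n/2}\leq e^{-cN}$.
\end{proof}

\subsection{Quiet solutions are close to geodesics}

We magnify the box by a factor $N$. The function $\phi(t/N,x_0+x/N)$, again denoted by $\phi$, solves \eqref{eq:path} with $f=0$ and with
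\begin{equation}\label{eq:scale}
N^{-1}a(x_0+x/N)\quad\text{and}\quad N^{-1}W(t/N,x_0+x/N)
\end{equation}
in place of $a$ and $w$. If the original solution is quiet, $\|W\|_{\W_{2R/N}}\leq1$ and $N$ is large, then in the new variables
\begin{equation}\label{eq:quiet}
\iint_{\mathcal B}\big(|\phi_t|^2+(|\phi_x|-1)^2\big)\leq\delta^2,\qquad|a|+|w|+|w_x|\leq\delta\ \text{ on }\mathcal B.
\end{equation}
Let $I_j:=[j-1,j+2]$, and let $\|\cdot\|_I$ denote the norm of $H^1\times L^2(I)$. In the rest of this section the constants do not depend on $N$, $R$, $u$ or $x_0$.

\begin{lem}\label{lem:rigid}
Assume \eqref{eq:quiet}. For each integer $j$ with $|j|\leq R^4-10$ there is a unit speed geodesic $\gamma_j:\R\to\M$ such that
\begin{equation}\label{eq:rigid}
\|\phi[t]-(\gamma_j,0)\|_{I_j}\leq C(1+t)\delta,\qquad\forall t\in[0,R].
\end{equation}
\end{lem}

\begin{proof}
The difference $h$ of two unit speed geodesics satisfies $|h''|\leq C(|h|+|h'|)$. By interpolation and Gronwall's lemma,
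\begin{equation}\label{eq:geod}
\|h\|_{C^2(I)}\leq C_{|I|}\|h\|_{L^2(I')}\quad\text{for intervals }I'\subset I\text{ with }|I'|=1 .
\end{equation}

Fix $t\in[0,R]$. For $y\in I_j$ we follow the null segment that leaves $(t,y)$ towards the left:
\[
c_y(x):=\phi(t+y-x,x),\qquad v_y(x):=X_+(t+y-x,x),\qquad j-2\leq x\leq y.
\]
Let $\eps(y)^2$ be the sum of $\delta^2$ and the integral of $|\phi_t|^2+(|\phi_x|-1)^2$ over this segment. Then $\|\eps\|_{L^2(I_j)}\leq C\delta$. For almost every $y$, the identity $c_y'=-\partial_-\phi=\partial_+\phi-2\phi_t$ and \eqref{eq:X} give
\[
c_y'=v_y+O(\delta+|\phi_t|),\qquad v_y'=\II_{c_y}(v_y,c_y')+O\big(\delta(1+|\phi_t|+|\phi_x|)\big).
\]
The function $|v_y|-1$ has $L^2$ norm at most $C\eps(y)$. By \eqref{eq:modX} its total variation is also at most $C\eps(y)$. Thus $\sup\big||v_y|-1\big|\leq C\eps(y)$.

If $\eps(y)\leq1$, the pair $(c_y,v_y)$ is bounded and solves the geodesic equation up to an error of size $C\eps(y)$ in $L^1$. By Gronwall's lemma there is a unit speed geodesic $\gamma^y$ with
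\[
\sup\big(|c_y-\gamma^y|+|v_y-(\gamma^y)'|\big)\leq C\eps(y).
\]
If $\eps(y)>1$, this holds for any unit speed geodesic.

Choose $y_0$ with $\eps(y_0)\leq C\delta$, and put $\gamma:=\gamma^{y_0}$. Integrating $\phi_t$ in time gives $\|c_y-c_{y_0}\|_{L^2(j-2,j-1)}\leq C\delta$. By \eqref{eq:geod}, $\gamma^y$ is then within $C\eps(y)$ of $\gamma$ in $C^1(I_j)$. Evaluating at $x=y$, we find
\[
|\phi(t,y)-\gamma(y)|+|X_+(t,y)-\gamma'(y)|\leq C\eps(y).
\]
So $(\phi,X_+)(t)=(\gamma,\gamma')+O(\delta)$ in $L^2(I_j)$. The other family of null segments gives $(\phi,X_-)(t)=(\tilde\gamma,-\tilde\gamma')+O(\delta)$ for a unit speed geodesic $\tilde\gamma$. By \eqref{eq:geod} we may replace $\tilde\gamma$ by $\gamma$. Hence $\|\phi[t]-(\gamma,0)\|_{I_j}\leq C\delta$.

Finally, $\|\phi(t)-\phi(0)\|_{L^2(I_j)}\leq t^{1/2}\delta$. By \eqref{eq:geod}, the geodesic obtained at time $0$ satisfies \eqref{eq:rigid}.
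\end{proof}

\subsection{Proof of Proposition \ref{prop:box}: the instability of long geodesics}

By Brownian scaling, $\PP(\|W\|_{\W_{2R/N}}>1)\leq Ce^{-cN/R}$. So it suffices to show that \eqref{eq:quiet} has probability $O(N^{-2})$. We may assume that some path $w$ satisfies \eqref{eq:quiet}. We fix one, together with the geodesics $\gamma_j$ given by Lemma \ref{lem:rigid}. These geodesics are not random. By \eqref{eq:geod}, applied at $t=0$, they satisfy \eqref{eq:rigid} for every solution with the same initial state that obeys \eqref{eq:quiet}.
\\

\noindent{\bf Step 1. A Jacobi operator on the line.}
By \eqref{eq:geod}, $\gamma_j$ and $\gamma_{j+1}$ are $C\delta$-close in $C^2([j-5,j+5])$. Choose parallel orthonormal frames along the $\gamma_j$, regarded as isometries $e_j(x):\R^k\to T_{\gamma_j(x)}\M$. Starting from any $e_0$, we can do so in such a way that $e_j$ and $e_{j+1}$ are $C\delta$-close in $C^1([j-5,j+5])$. Define symmetric matrices $K_j(x)$ by
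\[
K_jz\cdot z=\mathrm{Rm}(e_jz,\gamma_j')\gamma_j'\cdot e_jz,
\]
where the sign of the curvature tensor is such that $\operatorname{tr}K_j=\operatorname{Ric}(\gamma_j',\gamma_j')$.

Take a smooth partition of unity $\chi(\cdot-j)$ with $\operatorname{supp}\chi\subset[-1,1]$. Put $e:=\sum\chi(\cdot-j)e_j$ and $K:=\sum\chi(\cdot-j)K_j$, the sums being over $|j|\leq R^4-10$. For each fixed $A$, large $R$ and $|j|\leq\frac34R^4$,
\begin{equation}\label{eq:frame}
\|e-e_j\|_{C^1([j-A,j+A])}+\|K-K_j\|_{C^0([j-A,j+A])}\leq C_A\delta .
\end{equation}
Let $L:=-\partial_x^2-K$, a self-adjoint operator on $L^2(\R;\R^k)$. Let $U(t)$ be the group generated by $z_{tt}+Lz=0$ on $H^1\times L^2(\R)$.

Let $\Pi$ be the spectral projection of $L$ on $(-\infty,-\nu^2]$, where $\nu>0$ will depend only on $\M$. Since $L\geq-\|K\|_{L^\infty}$, we have
\[
\langle LF,F\rangle\geq-\|K\|_{L^\infty}\|\Pi F\|_{L^2}^2-\nu^2\|F\|_{L^2}^2 .
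\]
Therefore, for $F\in H^1$,
\begin{equation}\label{eq:rayleigh}
\langle LF,F\rangle\leq-2\nu^2\|F\|_{L^2}^2\quad\Longrightarrow\quad\|\Pi F\|_{L^2}\geq c\|F\|_{L^2}.
\end{equation}
We localize with a continuous weight $\varrho$. It equals $e^{-|x|/R^2}$ for $|x|\leq R^4/2$, vanishes for $|x|\geq R^4/2+1$, and is affine on the two remaining intervals.
\\

\noindent{\bf Step 2. An unstable direction of the noise.}
We construct $\mathbf c=(c_j)\in\ell^2$ with $|\mathbf c|\leq CN^r$ such that the function $b(x):=\sum_jc_j\sigma_j(x_0+x/N)$, $|x|\leq R^4$, satisfies
\begin{equation}\label{eq:b}
c\leq\sup|b|\leq C,\qquad\|\varrho b\|_{L^2}\geq c,\qquad\|\Pi F\|_{L^2}\geq c\|\varrho b\|_{L^2},\quad\text{where }F:=\varrho\,e^Tb.
\end{equation}

\noindent$\bullet$ {\bf The sphere case.} Here we take $r=0$ and $\nu=1/2$. As $k\geq2$, there is a unit vector $\mathbf n$ orthogonal to the plane of the great circle $\gamma_0$. It is a parallel field along $\gamma_0$. So $\mathbf n=e_0\mathbf z$ for a constant unit vector $\mathbf z$, and $K_0\mathbf z=\mathbf z$.

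All the $e_j$ and $K_j$ are $2\pi$-periodic, so that neighboring ones are $C\delta$-close on the whole line. As $R^4\delta=R^{-1}$, it follows that $e=e_0+O(R^{-1})$ and $K=K_0+O(R^{-1})$ on the support of $\varrho$. Since $\|\varrho'\|_{L^2}\leq CR^{-2}\|\varrho\|_{L^2}$, the function $\varrho\mathbf z$ satisfies the hypothesis of \eqref{eq:rayleigh}.

Choose $\mathbf c$ supported in $\{j\leq J_1\}$, with $|\mathbf c|\leq C$ and $\sum c_j\sigma_j(x_0)=\mathbf n$. Then $b=\mathbf n+O(R^4/N)$ and $F=\varrho\,(\mathbf z+o(1))$. This proves \eqref{eq:b}.

\noindent$\bullet$ {\bf The Ricci case.} We use the test fields from the proof of the Bonnet--Myers theorem. Let $\operatorname{Ric}\geq r_0>0$, and fix $\vartheta\in C_c^\infty(\R)$ with $\|\vartheta\|_{L^2}=1$ and $k\|\vartheta'\|_{L^2}^2\leq r_0/2$. Let $\mathbf z_1,\dots,\mathbf z_k$ be the standard basis of $\R^k$. By \eqref{eq:frame},
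\[
\sum_{i=1}^k\langle L(\vartheta\mathbf z_i),\vartheta\mathbf z_i\rangle\leq-r_0/2+C\delta\leq -r_0/4.
\]
So some $\vartheta\mathbf z_i$ satisfies the hypothesis of \eqref{eq:rayleigh} with $\nu^2=r_0/(8k)$. Put $b:=\vartheta e_0\mathbf z_i$. Then $F=\vartheta\mathbf z_i+o(1)$ in $L^2$, which proves \eqref{eq:b}. The function $b(N(x-x_0))$ belongs to $C_c^\infty(\omega_0)$ and has $C^r$ norm at most $CN^r$. Thus ($\mathcal N2$) provides $\mathbf c$.
\\

\noindent{\bf Step 3. Comparison of two quiet solutions.}
Let $\phi$ and $\tilde\phi$ have the given initial state, and correspond to paths
\[
w\qquad\text{and}\qquad\tilde w=w+s\min(t,1)\,b(x),\qquad s\in\R.
\]
We claim that if both satisfy \eqref{eq:quiet} and $R$ is large, then
\begin{equation}\label{eq:s}
|s|\leq e^{-\nu R/4}.
\end{equation}
We already know from \eqref{eq:quiet} and \eqref{eq:b} that $|s|\leq C\delta$.

For $n=0,\dots,R$, let $\Delta_n:=\tilde\phi[n]-\phi[n]$ and $z_n:=e^T\Delta_n$, where $e^T$ acts on both components. Let $|j|\leq\frac34R^4$. On $I_j$ the two states are fixed by $\mathcal R$, and they are $CR\delta$-close to $(\gamma_j,0)$. Moreover, $D\mathcal R(\gamma_j,0)=e_je_j^T$. Taylor's formula and \eqref{eq:frame} give $\|\Delta_n-e_jz_n\|_{I_j}\leq CR\delta\|\Delta_n\|_{I_j}$. In particular $\|\Delta_n\|_{I_j}$ and $\|z_n\|_{I_j}$ are comparable, and both are at most $1$.

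Next consider the map that sends $(u,w,f,a)$, given on the trapezoid of height $1$ over $I_j$, to the final state on $[j,j+1]$. At the point $((\gamma_j,0),0,0,0)$, its derivative with respect to $f$ and to tangent variations of $u$ is given, in the frame $e_j$, by the Jacobi equation
\[
z_{tt}-z_{xx}-K_jz=e_j^Tf.
\]
On each time interval $[n,n+1]$ the data of both solutions are $CR\delta$-close to this point. For $n\geq1$ they differ only in the initial state. For $n=0$ they differ only by the force $f=sb$. Lemma \ref{lem:wp} (i) and \eqref{eq:frame} therefore give
\begin{align*}
\|z_{n+1}-U(1)z_n\|_{[j,j+1]}&\leq CR\delta\|z_n\|_{I_j},\qquad1\leq n<R,\\
\Big\|z_1-s\int_0^1U(\tau)(0,e^Tb)\,d\tau\Big\|_{[j,j+1]}&\leq CR\delta|s|\|b\|_{L^2(I_j)} .
\end{align*}

Put $y_n:=\varrho z_n$. If $I_j\subset[-R^4/2,R^4/2]$, then $\|\varrho-\varrho(j)\|_{W^{1,\infty}(I_j)}\leq CR^{-2}\varrho(j)$. Only a bounded number of other intervals $I_j$ meet the support of $\varrho$, and on them $\|\varrho\|_{W^{1,\infty}}\leq Ce^{-R^2/2}$. We use the finite speed of propagation of $U$ and sum the squares over $j$. This yields
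\begin{align}
\|y_{n+1}-U(1)y_n\|_\R&\leq CR^{-2}\|y_n\|_\R+Ce^{-R^2/2},\qquad 1\leq n<R,\label{eq:yn}\\
\Big\|y_1-s\int_0^1U(\tau)(0,F)\,d\tau\Big\|_\R&\leq CR^{-2}|s|\|\varrho b\|_{L^2}+Ce^{-R^2/2}.\label{eq:y1}
\end{align}

For $y=(z,\dot z)$ and $\Pi^\perp:=1-\Pi$, define the seminorms
\begin{align*}
p(y)&:=\|\Pi\dot z+\sqrt{-L}\,\Pi z\|_{L^2},\\
q(y)^2&:=\|\Pi\dot z-\sqrt{-L}\,\Pi z\|_{L^2}^2+\|\Pi^\perp\dot z\|_{L^2}^2+\langle(L+2\nu^2)\Pi^\perp z,\Pi^\perp z\rangle .
\end{align*}
Then $p+q$ is equivalent to $\|\cdot\|_\R$, with constants depending only on $\nu$ and on the bound for $K$. Under $U(t)$, the functions $\Pi\dot z\pm\sqrt{-L}\,\Pi z$ are multiplied by $e^{\pm t\sqrt{-L}}$. The sum of the last two terms of $q^2$ has time derivative $4\nu^2\langle\Pi^\perp z,\Pi^\perp\dot z\rangle$. This is at most $2\nu$ times that sum, because $L+2\nu^2\geq\nu^2$ on the range of $\Pi^\perp$. Hence
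\[
p(U(1)y)\geq e^\nu p(y),\qquad q(U(1)y)\leq e^\nu q(y),\qquad p\Big(\int_0^1U(\tau)(0,F)\,d\tau\Big)\geq\|\Pi F\|_{L^2}.
\]

Suppose that \eqref{eq:s} fails, and write $p_n=p(y_n)$, $q_n=q(y_n)$. By \eqref{eq:b} and \eqref{eq:y1}, $p_1\geq ce^{-\nu R/4}$ and $q_1\leq C'p_1$ for some constant $C'$. As long as $p_n\geq p_1$ and $q_n\leq(C'+1)p_n$, the right side of \eqref{eq:yn} is at most $CR^{-2}p_n$. In that case
\[
p_{n+1}\geq(e^\nu-CR^{-2})p_n\geq e^{\nu/2}p_n,\qquad\frac{q_{n+1}}{p_{n+1}}\leq\frac{q_n}{p_n}+CR^{-2}.
\]
There are fewer than $R$ steps, so both conditions persist up to $n=R$. Note that no gap in the spectrum of $L$ is needed for this. We obtain $\|y_R\|_\R\geq ce^{\nu R/4}$. On the other hand, $\|z_R\|_{I_j}\leq1$ gives $\|y_R\|_\R\leq CR^2$. This contradiction proves \eqref{eq:s}.
\\

\noindent{\bf Step 4. A Gaussian small ball estimate.}
The variable $\zeta:=N^{1/2}|\mathbf c|^{-1}\sum_jc_j\beta_j(1/N)$ is a standard Gaussian. In the original variables,
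\[
W=W^\perp+\zeta\,N^{1/2}|\mathbf c|^{-1}\min(t,1/N)\sum_jc_j\sigma_j,
\]
with $W^\perp$ independent of $\zeta$. Fix $W^\perp$. By \eqref{eq:scale}, two values $\zeta,\tilde\zeta$ give paths as in Step 3, with $s=N^{-3/2}|\mathbf c|^{-1}(\tilde\zeta-\zeta)$. Thus the set of $\zeta$ for which \eqref{eq:quiet} holds has diameter at most $CN^{r+3/2}e^{-\nu R/4}$. With $C_1:=4(r+4)/\nu$ its probability is $O(N^{-2})$. This proves Proposition \ref{prop:box}.\qed

\section{Stabilization along an arbitrary trajectory}\label{sec:stab}

In this section we assume only ($\mathcal N1$), and no condition on the curvature. The constants $C$ that multiply $\lambda$ in exponents depend only on $\M$ and $a$.

\subsection{The linearized equation}

Let $\phi$ solve \eqref{eq:path} with $f=0$, and suppose first that $u$ and $w$ are smooth. For a tangent field $\xi$ along $\phi$, write $\nabla\xi:=P_\phi\partial\xi$ and $B_w\xi:=P_\phi(dP_\phi\cdot\xi)w$. The derivative $\xi$ of the solution with respect to $(u,f)$, in a direction $(\dot u,g)\in T_u\X\times L^2$, satisfies $\xi[0]=\dot u$ and
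\[
\mathcal L\xi:=\nabla_\mp\nabla_\pm\xi+\mathrm{Rm}(\xi,\partial_\mp\phi)\partial_\pm\phi+a\nabla_t\xi-B_{w_t}\xi=P_\phi g .
\]
The two choices of sign give the same operator, by the Bianchi identity.

To remove $w_t$, put $Z_\pm:=\nabla_\pm\xi-B_w\xi$. We have
\[
\nabla_\mp(B_w\xi)=B_{w_t}\xi\mp B_{w_x}\xi+B_w\nabla_\mp\xi+O(|w||\partial_\mp\phi||\xi|).
\]
Therefore
\begin{equation}\label{eq:Z}
\nabla_\mp Z_\pm=-\frac a2(Z_++Z_-)-B_wZ_\mp+\Gamma_\pm\xi+P_\phi g,
\end{equation}
where $\Gamma_\pm$ does not involve $w_t$, is affine in each of $\partial_+\phi$ and $\partial_-\phi$, and satisfies
\[
|\Gamma_\pm|\leq C\big(|\partial_+\phi|+1+\|w\|_{\W_T}\big)\big(|\partial_-\phi|+1+\|w\|_{\W_T}\big).
\]
By \eqref{eq:null} and Lemma \ref{lem:wp}, equation \eqref{eq:Z} extends by density to all data.

\begin{lem}\label{lem:lin}
Let $u\in\X$, $w\in\W_{T_0}$ and $\lambda=\lambda(u,w)$.

(i) The linearized solution satisfies $\|\xi\|_{\mathcal Z_{T_0}}\leq e^{C\lambda}(\|\dot u\|+\|g\|_{L^2})$.

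(ii) For all $v\in\X$, $\ \min\{1,\|S_{T_0}(v,w)-S_{T_0}(u,w)\|\}\leq e^{C\lambda}\min\{1,\|v-u\|\}$.

(iii) For every $\dot u\in T_u\X$ there is $g\in L^2((0,T_0)\times\omega)$ with $\|g\|_{L^2}\leq e^{C\lambda}\|\dot u\|$ such that $\xi[T_0]=0$.
\end{lem}

It will matter that the exponent is linear in $\lambda$.

\begin{proof}
In (i) and (iii) we may assume that the data are smooth. The general case follows by approximation, taking a weak limit of the controls in (iii).

(i) Use the coordinates $p=t+x$, $q=t-x$ on the universal cover. There are periodic functions $\alpha_+(p)$ and $\alpha_-(q)$ with
\[
\alpha_\pm\geq|\partial_\pm\phi|+1+\|w\|_{\W_{T_0}},\qquad\|\alpha_\pm\|_{L^2(\Sph^1)}\leq C\lambda.
\]
By the definition of $Z_+$ and by \eqref{eq:Z},
\begin{equation}\label{eq:ineq}
\begin{gathered}
\big|\partial_p|\xi|\big|\leq|Z_+|+C\alpha_+|\xi|,\\
\big|\partial_q|Z_+|\big|+\big|\partial_p|Z_-|\big|\leq C\big(\alpha_-|Z_+|+\alpha_+|Z_-|+\alpha_+\alpha_-|\xi|+|g|\big).
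\end{gathered}
\end{equation}
Consider a triangle $\{p\leq p_0,\ q\leq q_0,\ p+q\geq0\}$ of height at most $T_0$. On it,
\[
0\leq\Theta(p,q):=\int_{-q_0}^p\alpha_++\int_{-p_0}^q\alpha_-\leq C\lambda .
\]
For $A\geq1$, let $m_0$, $m_+$, $m_-$ be the suprema over the triangle of
\[
e^{-A\Theta}|\xi|,\qquad e^{-A\Theta}\int_{-q}^p|Z_+|(p',q)\,dp',\qquad e^{-A\Theta}\int_{-p}^q|Z_-|(p,q')\,dq'.
\]
Integrate the first line of \eqref{eq:ineq} along a null segment, and the second over the triangle with vertex $(p,q)$. Each integration of $\alpha_+e^{A\Theta}$ in $p$, or of $\alpha_-e^{A\Theta}$ in $q$, gains a factor $1/A$. With $m_*:=\|\dot u\|+\|g\|_{L^2}$ we obtain
\[
m_0\leq Cm_*+m_++\frac CAm_0,\qquad m_++m_-\leq Cm_*+\frac CA(m_0+m_++m_-).
\]
Taking for $A$ a large constant gives $\|\xi\|_{L^\infty}\leq e^{C\lambda}m_*$.

The term $\Gamma_\pm\xi$ in \eqref{eq:Z} is now bounded in $L^2(Q_{T_0})$ by $e^{C\lambda}m_*$, and the coefficients of $Z_\pm$ are bounded by $C\lambda$. The $L^2$ energy estimate, and then \eqref{eq:null} applied to $|Z_\pm|$, give $\|Z_\pm\|_{Y_\pm}\leq e^{C\lambda}m_*$. Since
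\begin{equation}\label{eq:dxi}
\partial_\pm\xi=Z_\pm+B_w\xi+\II_\phi(\partial_\pm\phi,\xi),
\end{equation}
this proves (i).

(ii) We may assume that $\|v-u\|\leq e^{-C'\lambda}$ with $C'$ large, since otherwise the estimate is trivial. The path $u_s:=\mathcal R(u+s(v-u))$, $0\leq s\leq1$, has speed at most $C\lambda\|v-u\|$. As long as $\lambda(u_s,w)\leq\lambda+1$, part (i) shows that the corresponding solution moves in $\mathcal Z_{T_0}$ with speed at most $e^{C\lambda}\|v-u\|\leq1/2$. By continuity this remains true up to $s=1$.

(iii) Let $\xi^0$ be the linearized solution with $g=0$. Let $\theta(t)$ be smooth, equal to $1$ for $t\leq3\pi-1$ and to $0$ for $t\geq3\pi+1$. The commutator of $\mathcal L$ with a scalar cutoff involves only $\xi$ and $\nabla_\pm\xi$, and not $w_t$. Thus $g_0:=\mathcal L(\theta\xi^0)$ is supported in $|t-3\pi|\leq1$, and $\|g_0\|_{L^2}\leq e^{C\lambda}\|\dot u\|$.

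Fix $x_0\in\omega$ and $\chi\in C^\infty(\Sph^1)$ vanishing near $x_0$, with $\operatorname{supp}(1-\chi)\subset\omega$. Solve $\mathcal L\xi^1=\chi g_0$ for $x_0\leq x\leq x_0+2\pi$, with $x$ as the evolution variable and zero Cauchy data at $x=x_0$. By finite speed of propagation, $\xi^1$ is supported in $\pi-1\leq t\leq5\pi+1$. The inequalities \eqref{eq:ineq} are invariant under $q\mapsto-q$, which exchanges $t$ and $x$. So the proof of (i) bounds $\xi^1$ and $\nabla_\pm\xi^1$ in $L^2$ by $e^{C\lambda}\|\dot u\|$.

The field $\xi:=\theta\xi^0-\chi\xi^1$ is smooth and periodic. It satisfies $\xi[0]=\dot u$ and $\xi[T_0]=0$. The required control is $g:=\mathcal L\xi=(1-\chi^2)g_0-[\mathcal L,\chi]\xi^1$.
\end{proof}

\subsection{Stabilization by finitely many modes}

Let $(\epsilon_i)$ be an orthonormal basis of $L^2(0,T_0)$, extended by zero for $t>T_0$. Set
\[
G_J:=\operatorname{span}\{\epsilon_i(t)\sigma_j(x):i,j\leq J\},\qquad\bar a:=\frac1{2\pi}\int_{\Sph^1}a\,dx>0.
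\]
For $w\in\W_T$ with $T\geq T_0$, the quantity $\lambda(u,w)$ still refers to the interval $[0,T_0]$.

\begin{lem}\label{lem:finite}
Let $T\geq T_0$, $M>0$, and let $\K\subset\W_T$ be compact. There is $J$ such that, for all $u\in\X$ with $N(u)\leq M$, all $w\in\K$ and all $\dot u\in T_u\X$, some $g\in G_J$ satisfies
\[
\|g\|_{L^2}\leq e^{C\lambda(u,w)}\|\dot u\|,\qquad\|D_uS_T\,\dot u+D_fS_T\,g\|\leq e^{C\lambda(u,w)-\bar aT/2}\|\dot u\|.
\]
The derivatives are taken at $(u,w,0)$, and $C$ does not depend on $T$, $M$ or $\K$.
\end{lem}

\begin{proof}
We take for $g$ the orthogonal projection onto $G_J$ of the exact control of Lemma \ref{lem:lin} (iii). The first bound is then clear. Let $r_J$ be the projected control minus the exact one. The state to be estimated is $\xi_J[T]$, where $\xi_J$ is the linearized solution with zero initial state and force $r_J$.

Suppose that for each $J$ the second bound fails for some $(u_J,w_J,\dot u_J)$ with $\|\dot u_J\|=1$. Along a subsequence, $u_J$ converges weakly and $w_J$ converges strongly. The exact controls are bounded in $L^2$, and by ($\mathcal N1$) they lie in the closure of $\bigcup G_J$. Hence $r_J\rightharpoonup0$.

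For fixed $s\in(0,1)$, the solutions of \eqref{eq:path} with data $(u_J,w_J,sr_J)$ and $(u_J,w_J,0)$ have the same uniform limit, by Lemma \ref{lem:wp} (ii). Their difference is $s\xi_J+O(s^2)$, uniformly in $J$. As $s$ is arbitrary, $\xi_J\to0$ uniformly on $Q_T$.

Since $\xi_J$ is bounded in $\mathcal Z_T$, the associated fields $Z_\pm$ tend to zero weakly in $L^2(Q_T)$. Moreover, $\partial_\mp Z_\pm=\nabla_\mp Z_\pm+\II(\partial_\mp\phi,Z_\pm)$ is bounded in $L^2(Q_T)$. By \eqref{eq:divcurl}, $Z_+\otimes Z_-\rightharpoonup0$.

Introduce the periodic weights $h_\pm(x):=\exp(\mp\int_0^x(a-\bar a))$ and the energy $\mathcal E(t):=\sum_\pm\int h_\pm|Z_\pm|^2dx$. For $t>T_0$, equation \eqref{eq:Z} gives
\[
\mathcal E'+\bar a\mathcal E=\sum_\pm\int_{\Sph^1}h_\pm\big(-aZ_+\cdot Z_--2B_wZ_\mp\cdot Z_\pm+2\Gamma_\pm\xi_J\cdot Z_\pm\big)dx .
\]
Multiply by $e^{\bar at}$ and integrate over $[T_0,T]$. The first two terms on the right tend to zero, because their coefficients converge uniformly. The third tends to zero because $\Gamma_\pm$ is bounded in $L^2$ and $\xi_J\to0$ uniformly. So $\mathcal E(T)=e^{-\bar a(T-T_0)}\mathcal E(T_0)+o(1)$. By \eqref{eq:dxi} and Lemma \ref{lem:lin},
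\[
\|\xi_J[T]\|\leq e^{C'\lambda(u_J,w_J)-\bar aT/2}+o(1),
\]
where $C'$ depends only on $\M$ and $a$. With $C\geq C'+1$ this is a contradiction.
\end{proof}

\subsection{From stabilization to coupling}

Following \cite{Shi}, we now absorb the control into the noise.

\begin{prop}\label{prop:couple}
Let $T$, $M$ and $\K$ be as in Lemma \ref{lem:finite}. There is $C_*\geq 1$ with the following property. If $u,v\in\X$, $N(u)\leq M$ and $\eta:=\|v-u\|\leq1/C_*$, then $W$ can be coupled with a process $W'$ of the same law so that, with probability at least $1-C_*\eta$,
\begin{equation}\label{eq:couple}
\|S_T(v,W')-S_T(u,W)\|\leq e^{C\lambda(u,W)-\bar aT/2}\eta+\mathbf 1_{W\notin\K}\|S_T(v,W)-S_T(u,W)\|.
\end{equation}
\end{prop}

\begin{proof}
Put $\dot u:=D\mathcal R(u)(v-u)$, so that $v-u=\dot u+O(\eta^2)$. Take a finite $\eps$-net $(w_i)$ in $\K$. Take Lipschitz functions $\chi_i\geq0$, supported in the balls $B(w_i,2\eps)$, whose sum $\chi$ is at most $1$ and equals $1$ on $\K$. Let $g_i\in G_J$ be given by Lemma \ref{lem:finite} for $(u,w_i,\dot u)$, and set
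\[
h(w)(t):=\sum_i\chi_i(w)\int_0^tg_i\,ds .
\]
By Taylor's formula and Lemma \ref{lem:wp} (i),
\begin{multline*}
S_T(v,w+h(w))-S_T(u,w)=\sum_i\chi_i(w)\big(D_uS_T\,\dot u+D_fS_T\,g_i\big)\big|_{(u,w_i,0)}\\
+(1-\chi(w))\big(S_T(v,w)-S_T(u,w)\big)+O(\eps\eta+\eta^2).
\end{multline*}
The error vanishes when $\chi(w)=0$, and its constant does not depend on $\eps\leq1$. For small $\eps$ we have $\lambda(u,w_i)\leq\lambda(u,w)+1$ on the support of $\chi_i$. So if $\eps$, and then $\eta$, are small enough, \eqref{eq:couple} holds with $W+h(W)$ in place of $W'$.

It remains to show that the laws of $W+h(W)$ and $W$ are $O(\eta)$-close in total variation. A maximal coupling then provides $W'$. The map $h$ takes values in a fixed finite-dimensional subspace of the Cameron--Martin space of $W$. Its size and its Lipschitz constant are $O(\eta)$. Write $W$ as the sum of its component in that subspace and an independent remainder, and condition on the remainder. The transformation becomes a bi-Lipschitz map $\Psi$ of a Euclidean space carrying the standard Gaussian density $\varphi$, with $\Psi-\mathrm{Id}=O(\eta)$ in $W^{1,\infty}$. The total variation distance is at most $\int\big|\varphi(\Psi(z))|\det D\Psi(z)|-\varphi(z)\big|dz=O(\eta)$.
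\end{proof}

\section{Exponential mixing}\label{sec:mix}

The assumptions of Theorem \ref{THM-diss} are again in force. The proof has three steps. We first turn Theorem \ref{THM-diss} into Lyapunov estimates, then construct a cost function that contracts at short distances, and lastly bring two solutions close to each other by means of Proposition \ref{prop:known}.

\subsection{Two Lyapunov functions}

Write $u_n:=u(nT_0)$ and $\lambda_n:=\lambda(u_n,W(nT_0+\cdot)-W(nT_0))$. Define
\[
V(u):=\exp\big(N(u)^{4/3}\big),\qquad V_\flat(u):=\exp\big(\log^{18}(e+N(u))\big).
\]

\begin{lem}\label{lem:lyap}
There are $\kappa_0,c,C,C_2>0$ such that for all $u\in\X$ and $t\geq 0$,
\begin{gather}
\EE\big[e^{\kappa_0\lambda_0}V(u_1)\big]\leq Ce^{-cN(u)}V(u),\label{eq:V}\\
\EE V_\flat(u(t))\leq Ce^{-ct}V_\flat(u)+C_2.\label{eq:Vflat}
\end{gather}
\end{lem}

\begin{proof}
Let $N=N(u)$. By \eqref{eq:itoE}, and since $\log^{18}(e+\cdot)$ is Lipschitz on $[0,\infty)$,
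\begin{equation}\label{eq:crude}
V(u_1)\leq V(u)e^{C(N^{1/3}\Xi+\Xi^{4/3})},\qquad\sup_{t\leq T_0}V_\flat(u(t))\leq V_\flat(u)e^{C\Xi}.
\end{equation}
Together with \eqref{eq:itoL}, this proves \eqref{eq:V} for bounded $N$.

Let $N$ be large. The event $\Omega_0:=\{\D(T_0)>N^2(\log N)^{-16},\ \Xi\leq N^{1/2}\}$ has probability at least $1-Ce^{-c_0N}$ for some $c_0>0$, by Theorem \ref{THM-diss}. On $\Omega_0$ we have $\lambda_0\leq CN$ and, by \eqref{eq:itoE},
\[
N(u_1)\leq N\big(1-(\log N)^{-17}\big).
\]
For $\kappa_0\leq1$, it follows that on $\Omega_0$
\[
e^{\kappa_0\lambda_0}V(u_1)\leq e^{CN-N^{4/3}(\log N)^{-17}}V(u),\qquad V_\flat(u_1)\leq\tfrac14V_\flat(u).
\]
On the complement of $\Omega_0$ we use \eqref{eq:itoL}, \eqref{eq:crude} and the Cauchy--Schwarz inequality. Its contribution to \eqref{eq:V} is at most $C\exp(-c_0N/2+C\kappa_0N+CN^{2/3})V(u)$. This proves \eqref{eq:V} for small $\kappa_0$.

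In the same way, the complement contributes $o(1)V_\flat(u)$ to $\EE V_\flat(u_1)$. Hence $\EE V_\flat(u_1)\leq\frac12V_\flat(u)+C$ for all $u$. Iteration and \eqref{eq:crude} give \eqref{eq:Vflat}.
\end{proof}

\subsection{Contraction at short distances}

For a continuous cost $d\geq 0$ on $\X\times\X$ and probability measures $\mu_1,\mu_2$, let $d(\mu_1,\mu_2)$ be the infimum of $\int d$ over their couplings. Optimal couplings can be selected measurably \cite[Corollary 5.22]{Vil}. Thus a bound between two transition probabilities can be integrated against any coupling of the initial states.

\begin{lem}\label{lem:contract}
There are $\kappa\in(0,1)$, $A\geq1$ and $T=nT_0$ such that the cost
\[
d(u,v):=\min\big\{1,\ A\min(V(u),V(v))\|u-v\|^\kappa\big\}
\]
satisfies $d(\Tr_T(u,\cdot),\Tr_T(v,\cdot))\leq\frac12d(u,v)$ whenever $d(u,v)<1$.
\end{lem}

\begin{proof}
Choose $\kappa\in(0,1)$ with $C\kappa\leq\kappa_0$, where $C$ is the larger of the constants in Lemma \ref{lem:lin} (ii) and \eqref{eq:couple}. We may assume that $V(u)\leq V(v)$. Then $d(u,v)=AV(u)\eta^\kappa$, where $\eta=\|u-v\|$. Put
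\[
\Lambda:=V(u_n)\,e^{\kappa_0(\lambda_0+\dots+\lambda_{n-1})}.
\]
Iterating Lemma \ref{lem:lin} (ii), we get
\begin{equation}\label{eq:sync}
V(u_n)\min\{1,\|S_T(v,W)-S_T(u,W)\|\}^\kappa\leq\Lambda\eta^\kappa .
\end{equation}
By \eqref{eq:V} and the Markov property, $\EE\Lambda\leq C^ne^{-cN(u)}V(u)$. Estimate \eqref{eq:V} also implies $\EE V(u_1)\leq\frac12V(u)+C$. Therefore $\EE[e^{\kappa_0\lambda_0}V(u_n)]\leq C_3V(u)$, with $C_3$ independent of $n$.

We choose the parameters in the following order.
\begin{itemize}
\item Take $n$ such that $C_3e^{-\kappa\bar aT/2}\leq1/8$.
\item Take $M$ such that $\EE\Lambda\leq V(u)/2$ whenever $N(u)>M$.
\item Take a compact $\K\subset\W_T$ such that $\EE[\Lambda\mathbf 1_{W\notin\K}]\leq1/8$ whenever $N(u)\leq M$. This is possible because the law of $W$ is tight and, by Lemma \ref{lem:ito}, $\EE\Lambda^2$ is bounded for such $u$.
\item Take $A:=8C_*$, with $C_*$ from Proposition \ref{prop:couple}. Then $\eta\leq1/C_*$ and $C_*\eta\leq A\eta^\kappa/8$.
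\end{itemize}
If $N(u)>M$, we drive both solutions by the same noise and conclude by \eqref{eq:sync}. If $N(u)\leq M$, Proposition \ref{prop:couple} and \eqref{eq:sync} give
\[
\EE\,d\big(S_T(u,W),S_T(v,W')\big)\leq C_*\eta+A\eta^\kappa\Big(C_3e^{-\kappa\bar aT/2}V(u)+\EE[\Lambda\mathbf 1_{W\notin\K}]\Big)\leq\tfrac38\,d(u,v).\qedhere
\]
\end{proof}

Since $d\leq1$, the lemma shows that $d(\Tr_{iT}(u,\cdot),\Tr_{iT}(v,\cdot))$ is nonincreasing in $i$, for all $u$ and $v$.

\subsection{Bringing two solutions together}

Fix a homotopy class $\X_0$.

\begin{lem}\label{lem:small}
For every $M'>0$ there are $i_0$ and $p_0\in(0,1/2]$ such that
\[
d(\Tr_{iT}(u,\cdot),\Tr_{iT}(v,\cdot))\leq1-p_0
\]
for all $i\geq i_0$ and all $u,v\in\X_0$ with $N(u),N(v)\leq M'$.
\end{lem}

\begin{proof}
Let $u_*=(\gamma_*,0)$, where $\gamma_*$ minimizes the energy in the class. This is a steady state of the unforced equation. Choose $\eps>0$ so that $d\leq1/2$ for all pairs in the ball $B(u_*,2\eps)$.

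We first claim that for each $\tau>0$ there are a time $T(\tau)$ and finitely many controls, acting in $\omega$ for a finite time, with the following property. If $u\in\X_0$ and $N(u)\leq M'$, one of these controls, switched on at a suitable time, keeps the solution in $B(u_*,\eps)$ during an interval $[s,s+\tau]$ with $s\leq T(\tau)$.

Indeed, the harmonic states $(\gamma,0)\in\X_0$ with $N\leq M'+1$ form a compact set. By Proposition \ref{prop:known} (ii), each of them can be steered to $u_*$, where it stays once the control is switched off. By continuity, the same control sends a neighborhood of that state into $B(u_*,\eps)$ for a duration $\tau$. Finitely many of these neighborhoods cover a uniform neighborhood of the compact set. By Proposition \ref{prop:known} (i), the unforced solution starting from $u$ enters it within a bounded time. This proves the claim.

Now let $u$ and $v$ be as in the statement. Apply the claim to $u$ with $\tau=T(T)+T$, which gives a time $s$. Let $v$ evolve without force until time $s$; its energy does not increase. Then apply the claim to the resulting state with $\tau=T$. Both solutions lie in $B(u_*,\eps)$ during a common interval of length $T$. In particular they do so at a time $iT$ with $i\leq i_0$, where $i_0$ does not depend on $u$ and $v$.

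The controls used are translates in time of finitely many functions. They form a precompact subset of $L^2((0,i_0T)\times\omega)$. By ($\mathcal N1$), they can be approximated to any accuracy by the elements of a finite set of forces $g=\sum_{j\leq J}g_j(t)\sigma_j(x)$, $g_j\in L^2$. Each path $\int_0^tg\,ds$ belongs to the Cameron--Martin space of $W$, hence to the support of its law in $\W_{i_0T}$. The solution map is Lipschitz on bounded sets. So there is $p>0$, independent of $u$ and $v$, such that $\Tr_{iT}(u,\cdot)$ and $\Tr_{iT}(v,\cdot)$ both give mass at least $p$ to $B(u_*,2\eps)$.

The independent coupling has cost at most $1-p^2/2$ at this time. Monotonicity in $i$ completes the proof.
\end{proof}

\subsection{Proof of Theorems \ref{THM-sphere} and \ref{THM-ricci}}

We follow the argument of \cite[Theorem 4.8]{HMS}. Write $\Sigma(u,v):=V_\flat(u)+V_\flat(v)$. By Lemmas \ref{lem:lyap}--\ref{lem:small}, there is a multiple $\tau$ of $T$ such that $Q:=\Tr_\tau$ has the following properties on $\X_0$:
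\begin{itemize}
\item $QV_\flat\leq\frac14V_\flat+C_2$;
\item $d(Q(u,\cdot),Q(v,\cdot))\leq d(u,v)$ for all $u,v$;
\item $d(Q(u,\cdot),Q(v,\cdot))\leq(1-p_0)\,d(u,v)$ if $\Sigma(u,v)\leq8C_2$.
\end{itemize}
Put $\eps_0:=p_0/(2C_2)$ and $\tilde d:=(d\,(1+\eps_0\Sigma))^{1/2}$. By the Cauchy--Schwarz inequality,
\[
\tilde d(Q(u,\cdot),Q(v,\cdot))^2\leq d(Q(u,\cdot),Q(v,\cdot))\big(1+p_0+\eps_0\Sigma(u,v)/4\big).
\]
If $\Sigma\leq8C_2$, the right side is at most $(1-p_0^2)\tilde d(u,v)^2$. If $\Sigma>8C_2$, then $\eps_0\Sigma>4p_0$, and the right side is at most $\frac{1+2p_0}{1+4p_0}\tilde d(u,v)^2$. Thus $Q$ contracts $\tilde d$ by a factor $\theta<1$.

We have $\min\{1,\|u-v\|\}\leq\tilde d(u,v)\leq C\Sigma(u,v)$. Let $t'\geq t\geq0$ and $i=\lfloor t/\tau\rfloor$. Apply $Q^i$ to the measures $\Tr_{t-i\tau}(u,\cdot)$ and $\Tr_{t'-i\tau}(v,\cdot)$, and use \eqref{eq:Vflat}. This gives
\[
\|\Tr_t(u,\cdot)-\Tr_{t'}(v,\cdot)\|_L^*\leq C\theta^i\,\Sigma(u,v),\qquad\forall u,v\in\X_0.
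\]
The space $\X_0$ is complete and separable. Hence $\Tr_t(u,\cdot)$ converges to a probability measure $\mu$ that does not depend on $u\in\X_0$. It is stationary by the Feller property. Taking $v=u$ and letting $t'\to\infty$ gives \eqref{eq:mix}. By dominated convergence, every stationary measure on $\X_0$ equals $\mu$. This proves Theorem \ref{THM-ricci}. Since $\Sph^k$ is simply connected for $k\geq2$, it also proves the first part of Theorem \ref{THM-sphere}.

It remains to treat the truncated noises $W^J:=\sum_{j\leq J}\sigma_j\beta_j$ in the sphere case. Section \ref{sec:diss} uses only $\sigma_1,\dots,\sigma_{J_1}$ and an upper bound for $\sum\|\sigma_j\|_{H^2}^2$. So Theorem \ref{THM-diss} and Lemma \ref{lem:lyap} hold uniformly in $J\geq J_1$. The laws of the $W^J$ form a tight family in $\W_T$, because $W^J\to W$ in probability. Thus $\kappa$, $n$, $M$ and $\K$ in Lemma \ref{lem:contract} can be chosen independently of $J$.

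Lemma \ref{lem:finite} then selects finitely many modes. Once $W^J$ contains them, Proposition \ref{prop:couple} holds for $W^J$, with $C_*$ independent of $J$: the Cameron--Martin norms on the relevant subspace lie between two fixed norms. This fixes $d$. Finally, Lemma \ref{lem:small} is used for a single value of $M'$, determined by $C_2$, and its proof uses finitely many modes. It suffices to take $J_0$ larger than all the indices involved.\qed

\section{A target with stable closed geodesics}\label{sec:neck}

\begin{proof}[Proof of Proposition \ref{prop:neck}]
Take a metric on $\Sph^2$ that contains the cylinder
\[
\{|r|\leq2,\ \theta\in\Sph^1\},\qquad dr^2+\cosh^2r\,d\theta^2,
\]
and embed it isometrically in some $\R^m$. Start from the closed geodesic $(r,\theta)=(0,nx)$, $n\geq1$, with zero velocity. Its energy is $2\pi n^2$. Let $\tau$ be the first time at which the loop $\phi(t,\cdot)$ meets $\{|r|=1\}$.

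Up to time $\tau$ the loop winds $n$ times around the cylinder. By the Cauchy--Schwarz inequality,
\[
(r_x^2+\cosh^2r\,\theta_x^2)^{1/2}\geq|\theta_x|+|r_x\tanh r|.
\]
So the length of the loop is at least $2\pi n$, and $E\geq2\pi n^2$. At time $\tau$ the loop either lies in $\{|r|\geq1/2\}$ or crosses a component of $\{1/2\leq|r|\leq1\}$. In both cases its length is at least $2\pi n+c$. Hence $E(u(\tau))\geq2\pi n^2+cn$.

By \eqref{eq:energy}, $\EE\,E(u(t\wedge\tau))\leq2\pi n^2+Ct$. Therefore $\PP(\tau\leq t)\leq Ct/n$. At time $t_n=c'n$, with $c'>0$ small, we thus have $N(u(t_n))\geq n$ with probability at least $1/2$.

The functions $F_n:=\min\{1,(N-n+1)_+\}$ are uniformly bounded and uniformly Lipschitz on $\X$. We have $\EE F_n(u(t_n))\geq1/2$, whereas $\int F_n\,d\mu\to0$ for every probability measure $\mu$. The right side of \eqref{eq:mix} at $t=t_n$ tends to zero, so \eqref{eq:mix} fails.
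\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:wp}}\label{app}

(i) Extend $P$ and $\II$ to smooth compactly supported functions on $\R^m$. Let $u\in\mathcal H$, and let $\phi\in\mathcal Z_T$ satisfy $\phi[0]=u$. Define $\Phi$ by the linear wave equation obtained by evaluating all the terms of \eqref{eq:path} except the principal one at $\phi$, with $\Phi[0]=u$. Then $\partial_\mp(\partial_\pm\Phi-P_\phi w)$ is the right side of \eqref{eq:X}.

By \eqref{eq:null}, this right side is a smooth function of $(\phi,w,f,a)$ with values in $L^2(Q_T)$, with derivatives bounded on bounded sets. It enters the $Y_\pm$ norm of $\partial_\pm\Phi$ with a factor $T^{1/2}$. The remaining term $P_\phi w$ is bounded independently of $\phi$. Its Lipschitz constant in $\phi$ is also $O(T^{1/2})$, since integration along null lines gives
\[
\|\phi-\tilde\phi\|_{L^\infty}\leq CT^{1/2}\|\partial_+(\phi-\tilde\phi)\|_{Y_+}\quad\text{if }\phi(0)=\tilde\phi(0).
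\]
Thus $\phi\mapsto\Phi$ is a contraction on a large ball, for a time $T$ that depends only on a bound for the data. The implicit function theorem gives smooth dependence, with derivatives bounded on bounded sets. Applying this to the translates in $x$ of the data, and then using the equation, we see that smooth data give smooth solutions.

For smooth data with $u\in\X$, uniqueness shows that the solution coincides with the classical $\M$-valued one constructed in local charts. By density it is $\M$-valued for all $u\in\X$. Then \eqref{eq:modX} and Gronwall's lemma bound $\|X_\pm(t)\|_{L^2}$ on every bounded time interval, uniformly on bounded sets of data. Composing finitely many local solution maps proves (i). The argument uses only integration along backward null lines, so it applies on trapezoids as well.

(ii) The solutions $\phi_n$ are bounded in $\mathcal Z_T\subset C^{1/2}(Q_T)$. Along a subsequence they converge uniformly, and $X_\pm^n$ and $\partial_\mp X_\pm^n$ converge weakly in $L^2$. By \eqref{eq:divcurl} we can pass to the limit in \eqref{eq:X}. The limit belongs to $\mathcal Z_T$ by \eqref{eq:null}, and its initial state is $u$. By uniqueness it is the solution with data $(u,w,f)$, and the whole sequence converges.\qed

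\end{document}
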